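\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{examplecont}{Example 1 (continued)}

\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expt}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\interior}{int}

\begin{document}

\title[A Short Proof of Finite-Sample Indistinguishability]{A Short Proof of Finite-Sample Indistinguishability in Models with Support and Moment Restrictions}
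\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For latent-variable models with support and moment restrictions, Li (2026) shows that support-function inequalities describe the moment closure of the identified set, and that no test can tell the two sets apart if the model is irreducible. This paper gives short proofs of both theorems. The main device is to collect the moment vectors attainable under all candidate data distributions in one finite-dimensional convex set. If the origin is not interior to this set, a supporting hyperplane reduces the model. If it is interior, any small moment error can be cancelled exactly by a small contamination. The only tools beyond basic measure theory are separation in Euclidean space and the Jankov--von Neumann selection theorem. The indistinguishability theorem is obtained under fewer assumptions than in the original.
\end{abstract}

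\maketitle

\section*{Introduction}

Many structural models restrict their latent variables in two ways: economic theory confines them to a set, and exogeneity assumptions fix some of their moments. When the possible values of the moment function form a closed and integrably bounded random set, support-function inequalities describe the identified set exactly \citep{EGH,BMM}. Counterfactual targets such as profits are often unbounded, however, and the inequalities may then admit additional parameter values.

\citet{Li} explains what survives. His Theorem 2 says that the inequalities describe the \emph{moment closure} of the identified set, in which the moment restrictions need only hold up to an arbitrarily small error. His Theorem 3 says that, if the model is \emph{irreducible}, no test of membership in the identified set has power above its size against the moment closure. \citet{CRZ} draw on these results in their study of nonlinear panel models.

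This paper simplifies the proofs of both theorems. The main simplification concerns Theorem 3. Li's argument begins with Theorem 2, which he derives from the theory of Aumann expectations. It next shows that strict support-function inequalities give exact solutions, using a theorem of \citet{Gustin} and a perturbation argument. When no data distribution makes the inequalities strict, each distribution that satisfies them has its own binding directions. A further argument, in an infinite-dimensional set of distributions, must then find a direction common to all.

I need none of these three stages. Instead, I pool the attainable moment vectors over all data distributions \emph{before} applying separation. The pooled set is convex and finite-dimensional, and a hyperplane supporting it serves every distribution at once. Irreducibility therefore puts the origin in its interior, and a mixture of two distributions completes the proof. The argument uses a single lemma, proved here in full, on exchanging a supremum with an expectation. The same lemma gives Li's Theorem 2 in a few lines, without random set theory.

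Several ingredients are borrowed. The lemma is a version of a classical interchange rule \citep[Theorem 14.60]{RW}, and its proof adapts the usual device of a countable dense family of selections, which Li also employs. Li's proof already uses mixtures, and it obtains the reduced model, as I do, from the fact that a nonnegative slack with mean zero vanishes. Turning a failure of interiority into a smaller domain is the idea of facial reduction \citep{BW}; see \citet{CM} for the related geometry of means of measures. Moving a mean by a rare contamination goes back to \citet{BS}, and \citet{Romano} and \citet{BM} develop the link between total-variation approximation and impossible testing. In related work, \citet{Schennach} characterizes the moment closure by entropic methods, while \citet{BLM} define identification through a total-variation closure and apply separation in the space of observable distributions. What this paper adds is the use of the pooled moment set to pass directly from irreducibility to indistinguishability.

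\subsubsection*{Notation}
Distributions are Borel probability measures, completed when necessary, and $\delta_z$ is the point mass at $z$. The symbols $\norm{\cdot}$, $\cl$ and $\interior$ refer to the Euclidean norm, closure and interior. The supremum of the empty set is $-\infty$.

\subsubsection*{Overview}
Section~\ref{sec:framework} describes the model and a running example. Section~\ref{sec:id} states the two theorems, and Section~\ref{sec:discussion} comments on the method. The proofs are in the Appendix.

\section{Theoretical Framework}\label{sec:framework}

\subsection{Structural model}
The setting is that of \citet{Li}. A latent variable $U$ and an observed variable $Z$ take values in Polish spaces $\cU$ and $\cZ$. For each $\theta$ in an arbitrary set $\Theta$, the model $(\Gamma,r)$ specifies a set $\Gamma(\theta)\subseteq\cU\times\cZ$ and a function $r(\cdot,\cdot;\theta):\cU\times\cZ\to\real^{d}$, with $1\le d<\infty$, and requires
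\begin{equation}\label{eq:model}
\prob[(U,Z)\in\Gamma(\theta)]=1,\qquad \expt[r(U,Z;\theta)]=0.
\end{equation}
The distribution of $Z$ belongs to a given class $\cF$. Call a distribution of $(U,Z)$ a \emph{solution} at $\theta$ if it satisfies \eqref{eq:model} and its $Z$-marginal is in $\cF$. Counterfactual parameters are covered by enlarging $U$ and $\theta$ \citep[Section 2]{Li}.

\subsection{Example}
The following one-sided variant of Li's interval regression will illustrate the hypotheses.

\begin{example}[Mean of a censored variable]
Let $\cU=\real$, $\cZ=[0,1]$ and $\Theta=(0,1)$, and let $\cF$ contain all distributions on $\cZ$. The variable $U$ has mean $\theta$ and strictly exceeds $Z$. Thus $\Gamma(\theta)=\{(u,z):u>z\}$ and $r(u,z;\theta)=u-\theta$.
\end{example}

\section{Identification Analysis}\label{sec:id}

\subsection{Identified set and moment closure}
Let $\cH(\theta,F)$ consist of the distributions of $(U,Z)$ that are concentrated on $\Gamma(\theta)$, have $Z$-marginal $F$, and make $r(U,Z;\theta)$ integrable. The attainable moment vectors form the set
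\[
M(\theta,F)\equiv\{\expt_H[r(U,Z;\theta)]:H\in\cH(\theta,F)\}.
\]
Mixing two joint distributions mixes both their marginals and their moments. Hence, for $\epsilon\in(0,1)$,
\begin{equation}\label{eq:mix}
(1-\epsilon)M(\theta,F)+\epsilon M(\theta,G)\subseteq M\big(\theta,(1-\epsilon)F+\epsilon G\big).
\end{equation}
Taking $G=F$ shows that $M(\theta,F)$ is convex. In this notation, Li's Definitions 1 and 2 read as follows.

\begin{definition}[Identified set and moment closure]
For $F\in\cF$, the identified set and its moment closure are
\[
\Theta_I(F)\equiv\{\theta\in\Theta:0\in M(\theta,F)\},\qquad
\overline\Theta_I(F)\equiv\{\theta\in\Theta:0\in\cl M(\theta,F)\}.
\]
\end{definition}

I split Li's Assumption 1 into two parts, because indistinguishability needs only the first.

\begin{assumption}\label{as:borel}
For each $\theta\in\Theta$, the set $\Gamma(\theta)$ and the function $r(\cdot,\cdot;\theta)$ are Borel.
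\end{assumption}

\begin{assumption}\label{as:int}
For each $\theta\in\Theta$, all sections $\{u:(u,z)\in\Gamma(\theta)\}$ are nonempty. For each $\theta\in\Theta$ and $F\in\cF$, some $F$-integrable Borel function $g$ satisfies
\[
\inf\{\norm{r(u,z;\theta)}:(u,z)\in\Gamma(\theta)\}\le g(z)\quad\text{for $F$-almost every $z$.}
\]
\end{assumption}

For $\lambda\in\real^d$ and $z\in\cZ$, define the support function
\[
\gamma(\lambda,z;\theta)\equiv\sup\{\lambda^\top r(u,z;\theta):(u,z)\in\Gamma(\theta)\}.
\]

\begin{theorem}[Li's Theorem 2]\label{thm:closure}
Let Assumptions~\ref{as:borel} and~\ref{as:int} hold. For all $F\in\cF$ and $\theta\in\Theta$,
\[
\theta\in\overline\Theta_I(F)\quad\Longleftrightarrow\quad\inf_{\norm{\lambda}=1}\expt_F[\gamma(\lambda,Z;\theta)]\ge0.
\]
\end{theorem}

\subsection{Finite-sample indistinguishability}
The data distributions that fit $\theta$ exactly, and those that fit it approximately, are
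\[
\cF_\theta\equiv\{F\in\cF:\theta\in\Theta_I(F)\}\ \subseteq\
\overline\cF_\theta\equiv\{F\in\cF:\theta\in\overline\Theta_I(F)\}.
\]
The next two definitions are Li's Definitions 3 and 5. The latter is the general form of his Definition 4.

\begin{definition}[Indistinguishability]
The identified set and its moment closure are indistinguishable in finite samples at $\theta$ if, for every $n\ge1$ and every measurable test $\phi:\cZ^n\to[0,1]$,
\begin{equation}\label{eq:test}
\sup_{F\in\cF_\theta}\int\phi\,dF^{\otimes n}=\sup_{F\in\overline\cF_\theta}\int\phi\,dF^{\otimes n}.
\end{equation}
\end{definition}

At a given $\theta$, write $r=(r_1,r_2)$, where $r_1(z;\theta)$ consists of the components free of $u$ and $r_2(u,z;\theta)$ of the other $d_2$ components. Either block may be absent. For $\lambda\in\real^{d_2}$, put $\gamma_2(\lambda,z;\theta)\equiv\gamma((0,\lambda),z;\theta)$.

\begin{definition}[Irreducibility]\label{def:red}
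Given a basis $\lambda_1,\dots,\lambda_{d_2}$ of $\real^{d_2}$, with $d_2\ge1$, set
\begin{align*}
\tilde\Gamma(\theta)&\equiv\{(u,z)\in\Gamma(\theta):\lambda_1^\top r_2(u,z;\theta)=\gamma_2(\lambda_1,z;\theta)\},\\
\tilde r&\equiv\big(r_1,\ \gamma_2(\lambda_1,\cdot\,;\theta),\ \lambda_2^\top r_2,\ \dots,\ \lambda_{d_2}^\top r_2\big).
\end{align*}
The model is reducible at $\theta$ if, for some basis, $(\tilde\Gamma,\tilde r)$ and $(\Gamma,r)$ have the same set $\cF_\theta$. It is irreducible if it is reducible at no $\theta\in\Theta$.
\end{definition}

The function $\tilde r$ is finite on $\tilde\Gamma(\theta)$, and its values elsewhere play no role.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:borel} hold and let $\cF$ be convex. If the model is not reducible at $\theta$, then:
\begin{enumerate}
\item[(i)] for every $F\in\overline\cF_\theta$ and $\epsilon\in(0,1)$, some $G\in\cF$ satisfies $(1-\epsilon)F+\epsilon G\in\cF_\theta$;
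\item[(ii)] the identified set and its moment closure are indistinguishable in finite samples at $\theta$.
\end{enumerate}
\end{theorem}

For an irreducible model, part (ii) holds at every $\theta$. This is Li's Theorem 3, with Assumption~\ref{as:int} removed. The proof turns on the pooled moment set
\begin{equation}\label{eq:K}
K(\theta)\equiv\{v\in\real^{d_2}:(0,v)\in M(\theta,G)\text{ for some }G\in\cF\},
\end{equation}
which is convex by \eqref{eq:mix} whenever $\cF$ is. The example shows this set on each side of the dichotomy between reducibility and irreducibility.

\begin{examplecont}
Here $M(\theta,F)=(\expt_F[Z]-\theta,\infty)$. So $\cF_\theta$ is given by $\expt_F[Z]<\theta$, and the strictly larger $\overline\cF_\theta$ by $\expt_F[Z]\le\theta$. The model is irreducible, since $\tilde\Gamma(\theta)$ is always empty while $\delta_0\in\cF_\theta$. The origin is interior to $K(\theta)=(-\theta,\infty)$, and $G=\delta_0$ works in part (i).

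Now drop the support restriction and use the moment function $(u-\theta,\ \mathbf 1\{u>z\}-1)$. This leaves $\cF_\theta$ unchanged. But $\overline\cF_\theta$ becomes all of $\cF$, because the mean of $U$ can be corrected on an event of arbitrarily small probability. The test $\phi(z)=z$ has size $\theta$ and power one against $\delta_1$, so \eqref{eq:test} fails. In this formulation $K(\theta)$ lies in the half-plane $\{v_2\le0\}$, and the normal $\lambda_1=(0,1)$ gives a reduction that restores the restriction $u>z$.
\end{examplecont}

\begin{remark}
Pooling also avoids a difficulty in the original argument. To find a common binding direction, the proof of Theorem 5 in \citet{Li} picks an $F\in\overline\cF_\theta$ such that every segment in $\overline\cF_\theta$ ending at $F$ can be prolonged within that set. Such an $F$ need not exist. Take $\cU=\cZ=[0,1]$, no support restriction, $r=u$, and all distributions as $\cF$, so that $\overline\cF_\theta=\cF$. For any $F$ and any $z$ with $F(\{z\})=0$, prolonging the segment from $\delta_z$ to $F$ puts negative mass on $z$. The proof below makes no such choice.
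\end{remark}

\section{Discussion}\label{sec:discussion}
Both theorems concern the position of the origin relative to a convex set of moment vectors. The support-function inequalities decide whether it lies in the closure of $M(\theta,F)$, for one data distribution. Irreducibility is a condition on the whole class $\cF$, and it acts on the pooled set $K(\theta)$. Once the origin is interior to $K(\theta)$, every small error has an attainable opposite that is much larger than itself, so little weight is needed to cancel it. Finite dimensionality is used to obtain a supporting hyperplane even when the interior is empty, and the argument does not cover infinitely many moment restrictions.

\appendix

\section{Preliminaries on Separation and Measurable Selection}
Two textbook results are used without proof.

\begin{lemma}[Separation; {\citealp[Theorem 13.1]{Rock}}]\label{lem:sep}
Let $C\subseteq\real^m$ be nonempty and convex, with $m\ge1$.
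\begin{enumerate}
\item[(i)] $0\in\cl C$ if and only if $\sup_{v\in C}\lambda^\top v\ge0$ for every unit vector $\lambda$.
\item[(ii)] If $0\notin\interior C$, some unit vector $\lambda$ satisfies $\lambda^\top v\le0$ for all $v\in C$.
\end{enumerate}
\end{lemma}

A set or map is \emph{universally measurable} if it is measurable for the completion of every Borel probability measure.

\begin{lemma}[Jankov--von Neumann; {\citealp[Theorems 18.1 and 21.10]{Kechris}}]\label{lem:sel}
Let $D\subseteq\cU\times\cZ$ be Borel. Its projection $A$ on $\cZ$ is universally measurable, and there is a universally measurable map $s:A\to\cU$ with $(s(z),z)\in D$ for all $z\in A$.
\end{lemma}

From now on, $\theta$ is fixed and omitted from the arguments of $\Gamma$, $r$, $\gamma$, $\cH$, $M$ and $K$. Under Assumption~\ref{as:borel}, the set $\{z:\gamma(\lambda,z)>c\}$ is the projection of the Borel set $\Gamma\cap\{\lambda^\top r>c\}$. So $\gamma(\lambda,\cdot)$ is universally measurable, and hence so are $\tilde\Gamma$ and $\tilde r$.

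\section{Proof for Theorem~\ref{thm:closure}}
Both theorems use the following lemma. Its proof closes this section.

\begin{lemma}\label{lem:swap}
Let Assumption~\ref{as:borel} hold and let $\cH(F)$ be nonempty. For every $\lambda\in\real^d$, the expectation $\expt_F[\gamma(\lambda,Z)]$ exists in $(-\infty,+\infty]$, and
\[
\expt_F[\gamma(\lambda,Z)]=\sup_{v\in M(F)}\lambda^\top v.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
By Assumption~\ref{as:int}, the projection of the Borel set $\{(u,z)\in\Gamma:\norm{r(u,z)}\le g(z)+1\}$ has $F$-measure one. Let $s$ be a selection from this set, given by Lemma~\ref{lem:sel}. For $Z\sim F$, the distribution of $(s(Z),Z)$ belongs to $\cH(F)$. Thus the convex set $M(F)$ is nonempty, and Lemmas~\ref{lem:sep}(i) and~\ref{lem:swap} give the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Put $f\equiv\lambda^\top r$. Under any $H\in\cH(F)$, the integrable variable $f(U,Z)$ is almost surely at most $\gamma(\lambda,Z)$. This gives the existence of the expectation and the inequality ``$\ge$''.

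For the converse, list the open balls of $\real^d$ with rational centers and radii as $B_1,B_2,\dots$. Apply Lemma~\ref{lem:sel} to $\Gamma\cap r^{-1}(B_k)$ to obtain a projection $A_k$ and a selection $s_k$. On a complete probability space, take $(U_0,Z)$ with distribution in $\cH(F)$, and improve it successively:
\[
U_k\equiv\begin{cases}
s_k(Z)&\text{if }Z\in A_k\text{ and }f(s_k(Z),Z)>f(U_{k-1},Z),\\
U_{k-1}&\text{otherwise.}
\end{cases}
\]
Each step preserves measurability, the support restriction and the marginal $F$. It also preserves the integrability of $r$, because the new values lie in the bounded set $B_k$. Hence $\expt[r(U_k,Z)]\in M(F)$.

The sequence $f(U_k,Z)$ is nondecreasing and almost surely at most $\gamma(\lambda,Z)$. Fix a sample point, a $u$ with $(u,Z)\in\Gamma$, and $\eta>0$. Some $B_k$ of diameter less than $\eta$ contains $r(u,Z)$. For that $k$ we have $Z\in A_k$ and
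\[
f(U_k,Z)\ge f(s_k(Z),Z)\ge f(u,Z)-\eta\norm{\lambda}.
\]
Therefore $f(U_k,Z)\uparrow\gamma(\lambda,Z)$ almost surely. Since $f(U_0,Z)$ is integrable, monotone convergence gives $\lambda^\top\expt[r(U_k,Z)]\uparrow\expt_F[\gamma(\lambda,Z)]$, which proves ``$\le$''.
\end{proof}

\section{Proof for Theorem~\ref{thm:main}}

\begin{proof}
If $\overline\cF_\theta$ is empty, so is $\cF_\theta$, and there is nothing to prove. If $d_2=0$, each $M(F)$ has at most one point, so $\overline\cF_\theta=\cF_\theta$ and we may take $G=F$. Assume that neither case occurs.

All points of $M(F)$ have the same first block, $\expt_F[r_1(Z)]$, and this block must vanish if $0\in\cl M(F)$. With $K$ as in \eqref{eq:K}, it follows that
\begin{equation}\label{eq:slice}
\emptyset\ne M(F)\subseteq\{0\}\times K\qquad\text{for every }F\in\overline\cF_\theta.
\end{equation}
In particular, the convex set $K$ is nonempty.

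\medskip\noindent\textbf{Step 1:} \emph{the origin is interior to $K$.}
Suppose not. Lemma~\ref{lem:sep}(ii) gives $\lambda_1\ne0$ with $\lambda_1^\top v\le0$ on $K$. Extend $\lambda_1$ to a basis and form $(\tilde\Gamma,\tilde r)$ as in Definition~\ref{def:red}. On $\tilde\Gamma\subseteq\Gamma$, the function $\tilde r$ equals $(r_1,\lambda_1^\top r_2,\dots,\lambda_{d_2}^\top r_2)$, an invertible linear transformation of $r$. So the solutions of $(\tilde\Gamma,\tilde r)$ are exactly the solutions of $(\Gamma,r)$ that are concentrated on $\tilde\Gamma$.

Let $H$ be any solution of $(\Gamma,r)$, and let $F\in\cF_\theta$ be its marginal. By Lemma~\ref{lem:swap} and \eqref{eq:slice},
\[
\expt_H[\gamma_2(\lambda_1,Z)]=\sup_{(0,v)\in M(F)}\lambda_1^\top v\le0=\expt_H[\lambda_1^\top r_2(U,Z)].
\]
But $\gamma_2(\lambda_1,Z)\ge\lambda_1^\top r_2(U,Z)$ holds $H$-almost surely, so equality holds $H$-almost surely. That is, $H$ is concentrated on $\tilde\Gamma$. The two models thus have the same solutions, and hence the same $\cF_\theta$. This makes the model reducible at $\theta$, a contradiction.

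\medskip\noindent\textbf{Step 2:} \emph{proof of part (i).}
Fix $F\in\overline\cF_\theta$ and $\epsilon\in(0,1)$. By \eqref{eq:slice}, $M(F)$ contains points $(0,v)$ with $v$ arbitrarily small. By Step 1, we can choose one for which
\[
w\equiv-\frac{1-\epsilon}{\epsilon}\,v\in K.
\]
Then $(0,w)\in M(G)$ for some $G\in\cF$. The mixture $F_\epsilon\equiv(1-\epsilon)F+\epsilon G$ lies in $\cF$ by convexity. Since $(1-\epsilon)v+\epsilon w=0$, \eqref{eq:mix} gives $0\in M(F_\epsilon)$. Hence $F_\epsilon\in\cF_\theta$.

\medskip\noindent\textbf{Step 3:} \emph{proof of part (ii).}
With $F$ and $F_\epsilon$ as in Step 2, we have $F_\epsilon^{\otimes n}\ge(1-\epsilon)^nF^{\otimes n}$ as measures. For any test $\phi$, therefore,
\[
(1-\epsilon)^n\int\phi\,dF^{\otimes n}\le\int\phi\,dF_\epsilon^{\otimes n}\le\sup_{P\in\cF_\theta}\int\phi\,dP^{\otimes n}.
\]
Let $\epsilon\downarrow0$ and take the supremum over $F\in\overline\cF_\theta$. This gives ``$\ge$'' in \eqref{eq:test}. The inclusion $\cF_\theta\subseteq\overline\cF_\theta$ gives ``$\le$''.
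\end{proof}

\end{document}
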